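\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}
\newcommand{\Ls}{\mathcal{L}^{\star}_{\mathrm{frz}}}
\newcommand{\pf}{\phi_{\mathrm{frz}}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\pt}[1]{\smallskip\noindent$\bullet$ \textbf{#1}}
\newcommand{\hd}[1]{\smallskip\noindent\textbf{#1}}

\title{Continual Representation Learning at the Joint-Training Rate\\ with an Optimal Number of Frozen Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
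\maketitle

\begin{abstract}
A zero-forgetting continual learner fixes its predictor for each task before the next task arrives. Li, Li, Asif and Oymak (2022) proved an optimistic risk bound for $T$ tasks of $N$ samples that are trained \emph{jointly} on top of frozen features. We first remove the factor $\log(NT)$ from their bound, which makes it minimax optimal. Our main result is that a \emph{sequential} learner attains the same log-free bound with high probability, on arbitrary task sequences, without realizability or task diversity. Moreover, when the representation class has metric dimension $\Cc$, this learner freezes only $O(\Cc\log^2N)$ distinct representations at constant confidence, however many tasks arrive. We prove that this number is optimal, including both logarithms, and that deterministic learners can need a new representation for almost every task.
\end{abstract}

\section{Introduction}

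In \emph{continual learning}, tasks are met one at a time, and what was learned for earlier tasks must remain usable. Architecture-based methods ensure this by freezing trained parameters and adding new ones. They face two costs. An early task cannot use the data of later tasks, and the network grows whenever new features are frozen.

Li, Li, Asif and Oymak \cite{li} formalized the statistical side of this problem as \emph{continual representation learning} (CRL). Their main theorem fits $T$ heads from a class $H$ and one incremental representation from a class $\Phi$, using all $T$ datasets at once. If $\Ls$ is the best risk attainable over the frozen features, the excess risk is at most of order
\begin{equation}\label{eq:old}
\sqrt{\frac{\Ls D_{\rm old}}{NT}}+\frac{D_{\rm old}}{NT},\qquad D_{\rm old}=\big(T\Cc(H)+\Cc(\Phi)\big)\log(NT)+\tau,
\end{equation}
with probability $1-2e^{-\tau}$. For sequential tasks, they assume a compatibility condition and obtain a slow-rate bound whose average over tasks grows linearly in $T$. This leaves the following question.

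\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}\centering\itshape
Can a learner that commits task by task match the rate of joint training?\\
If so, how many representations must it freeze?
\end{minipage}}
\end{center}

We answer both parts, with matching upper and lower bounds.

\pt{The optimal rate for joint training.} The estimator of \cite{li} satisfies \eqref{eq:old} without the factor $\log(NT)$, under weaker assumptions (Theorem~\ref{thm:joint}). No learner has a better dependence on $N$, $T$, $\Ls$ and the dimensions (Proposition~\ref{prop:lb}).

\pt{The same rate sequentially, with bounded growth.} A zero-forgetting learner attains this rate on every task sequence, without knowing $\Ls$. It freezes $O((d+\tau)\log N)$ representations, where $d$ is the metric entropy of $\Phi$ at scale $1/N$ (Theorem~\ref{thm:main}). This count does not depend on $T$.

\pt{The growth is optimal.} Matching joint training can require $\Omega(d\log N)$ representations, and $\Omega(\Cc(\Phi)\log^2N)$ in terms of metric dimension (Theorem~\ref{thm:lb}).

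\smallskip
In summary, sequential arrival costs only a constant factor in the worst-case rate, and the number of representations needed stops growing with the number of tasks. The next sections review related work and state the results. All proofs are in the appendix.

\section{Related Work}

\hd{Representation learning theory.} Bounds for joint training go back to Baxter \cite{baxter}; see also \cite{maurer,tripuraneni}. Fast and optimistic rates were obtained through local Rademacher complexities by Yousefi et al.\ \cite{yousefi} and, for smooth losses, by Watkins et al.\ \cite{watkins}. Zakerinia and Lampert \cite{zakerinia} give fast-rate PAC-Bayes bounds. These works have all training tasks available together. Their complexity measures also apply to some classes that are too large for the sup-norm covers used in \cite{li} and here.

\hd{Lifelong learning.} Alquier, Mai and Pontil \cite{alquier} run exponential weights over representations on arbitrary task sequences. They draw a representation before each task, and for finite $\Phi$ their bound contains a term $\sqrt{\log|\Phi|/T}$ that does not decrease with $N$. Few representation updates are known to suffice in realizable linear and shallow models \cite{balcan,cao}. The closest general result is by Wang, Zhang and Vinayak \cite{wang}. They assume a well-specified model with known noise levels, and bound the number of updates by a task-eluder dimension. Their general estimate of this dimension for finite classes is $2\min\{|\Phi|,|H|\}$. Our setting is agnostic, and our count is logarithmic in $|\Phi|$. Their learner may request extra samples and controls every task's risk, whereas we follow \cite{li} in fixing $N$ and controlling the average risk.

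\hd{Chaining and online learning.} Our complexity measure is a majorizing-measure form of Talagrand's $\gamma_1$ functional \cite{talagrand}. Doron-Arad, Mehalel and Mossel \cite{doron} use the corresponding entropy integral for realizable online regression. Our concentration lemma combines single-draw PAC-Bayes bounds \cite{catoni}, chained PAC-Bayes bounds \cite{audibert,clerico}, and the lower envelopes familiar from bracketing. The multiscale Gibbs posterior that we use for short sequences is due to Asadi and Abbe \cite{asadi}. For long sequences, we reuse a random perturbation over time, as in low-switching algorithms \cite{kalai,altschuler}, and use exponential clocks to describe a choice cheaply, as in \cite{elgamal}. Bhaskara et al.\ \cite{bhaskara} showed that playing the better of two sampled experts gives regret independent of the horizon. Our main technical contribution is to show that such a best-of-a-few advantage also pays for introducing new experts, which bounds the number of \emph{distinct} experts ever used.

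\section{Performance Bounds for Joint Continual Representation Learning}

Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences. Put $n=NT$.

\hd{CRL setting.} Task $t\in[T]$ supplies a dataset $S_t$ of $N$ i.i.d.\ examples from a distribution $\mathcal D_t$. The distributions are arbitrary but fixed in advance, and the datasets are independent. We are given a frozen feature map $\pf$, a class $\Phi$ of incremental feature maps, and a class $H$ of heads. The heads are $L$-Lipschitz on a set containing all features $\pf(x)+\phi(x)$. The loss $\ell(y,\hat y)\in[0,1]$ is $\Gamma$-Lipschitz in $\hat y$. Let $\Lc_t(h,\phi)$ and $\Lh_t(h,\phi)$ be the population and empirical risks of $h\circ(\pf+\phi)$ on task $t$. As in \cite{li}, we assume that the following minima are attained:
\begin{gather}
\Ls=\min_{\phi\in\Phi,\;h_1,\dots,h_T\in H}\frac1T\sum_{t=1}^T\Lc_t(h_t,\phi),\notag\\
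(\hat\phi,\hat h_1,\dots,\hat h_T)\in\operatorname*{arg\,min}_{\phi\in\Phi,\;h_1,\dots,h_T\in H}\frac1T\sum_{t=1}^T\Lh_t(h_t,\phi).\tag{CRL}\label{crl}
\end{gather}
In \cite{li}, $\Ls$ is further written as an oracle risk plus a representation mismatch. That identity can be substituted into all of our bounds.

We equip the two classes with the metrics
\[
\rho(h,h')=\min\{1,\Gamma\sup_z|h(z)-h'(z)|\},\qquad
\rho(\phi,\phi')=\min\{1,\Gamma L\sup_x\|\phi(x)-\phi'(x)\|_2\}.
\]
Replacing $(h,\phi)$ by $(h',\phi')$ changes the loss on any example by at most $\rho(h,h')+\rho(\phi,\phi')$. Let $\Nc(M,\varepsilon)$ be the covering number of $M$ with centers in $M$. We say that $M$ has \emph{metric dimension} at most $\Cc(M)$ if $\log\Nc(M,\varepsilon)\le\Cc(M)\log(B/\varepsilon)$ for all $0<\varepsilon\le1$. The constant $B\ge1$ absorbs the radii and Lipschitz constants. We will work with a more general quantity.

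\begin{definition}[Chaining complexity]
A \emph{tree} on a set $M$ is a sequence of finite partitions, indexed by levels $k\ge0$, that starts with $\{M\}$ and in which each partition refines the previous one. Let $A_k(\theta)$ be the level-$k$ cell containing $\theta$. A \emph{weighting} $\pi$ gives the cells nonnegative weights such that $\pi(M)=1$ and each weight is the sum of its children's weights. Put
\[
\cost_\pi(\theta)=\sum_{k\ge1}2^{-k}\log\frac1{\pi(A_k(\theta))},\qquad
\gamma(M)=\inf\,\sup_{\theta\in M}\cost_\pi(\theta).
\]
The infimum is over weighted trees whose level-$k$ cells have diameter at most $2^{-k}$.
\end{definition}

We assume that $\gamma(H)$ and $\gamma(\Phi)$ are finite. Clearly $\gamma(M)\le\log|M|$, and Appendix~\ref{app:joint} shows that
\begin{equation}\label{eq:entropy}
\gamma(M)\le8\int_0^1\log\Nc(M,\varepsilon)\,d\varepsilon\le8(1+\log B)\,\Cc(M).
\end{equation}

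\begin{theorem}\label{thm:joint}
Let $\tau\ge1$ and $D_0=T\gamma(H)+\gamma(\Phi)+\tau$. With probability at least $1-2e^{-\tau}$, the solution of \eqref{crl} satisfies
\[
\frac1T\sum_{t=1}^T\Lc_t(\hat h_t,\hat\phi)\le\Ls+C\sqrt{\frac{\Ls D_0}{NT}}+\frac{CD_0}{NT}.
\]
\end{theorem}

\noindent\textbf{Proof sketch:} We approximate the loss from below along the tree. The increments are nonnegative, so their variances are controlled by their means, and these means sum to the risk. One exponential inequality then handles all scales together.

By \eqref{eq:entropy}, this is \eqref{eq:old} without $\log(NT)$. It does not need bounded inputs or Lipschitz feature maps. It also covers classes of entropy $\varepsilon^{-q}$ with $q<1$, whose metric dimension is infinite.

\section{Analysis of Tasks That Arrive Sequentially}

\hd{Sequential setting.} A \emph{sequential learner} knows the classes and $T,N,\tau$. On receiving $S_t$, it commits to a pair $(h_t,\phi_t)\in H\times\Phi$ that depends only on $S_1,\dots,S_t$ and on internal randomness. The pair is never revised. Its \emph{library size} is $K=|\{\phi_1,\dots,\phi_T\}|$. The final network consists of $\pf$, these $K$ maps, and one head per task.

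Fix smallest $1/N$-covers $\Phi_0\subseteq\Phi$ and $H_0\subseteq H$, and set
\[
d=\log|\Phi_0|,\qquad J=\lfloor\log_2N\rfloor+1,\qquad \tau'=\tau+\log J,\qquad b=d+\tau'+3.
\]
Task $t$ gives each $\phi\in\Phi_0$ the score $w_t(\phi)=N\min_{h\in H_0}\Lh_t(h,\phi)\in[0,N]$.

\hd{The library algorithm.} The algorithm runs in \emph{phases} $j=0,1,\dots$. Phase $j$ resets a probability vector on $\Phi_0$ to uniform and updates it by
\[
p_t(\phi)\propto p_{t-1}(\phi)e^{-\lambda_jw_t(\phi)},\qquad\lambda_j=\frac{b}{2^jT}.
\]
Call $g_t(\phi)=\log(p_t(\phi)/p_{t-1}(\phi))$ the \emph{gain} of $\phi$. Each phase is a succession of \emph{trials}. A trial that begins after task $s$ draws fresh independent rate-one exponential clocks $(U_\phi)_{\phi\in\Phi_0}$. For $t\ge s$, it puts $\bar p_t(\phi)=\max_{s\le u\le t}p_u(\phi)$ and
\[
z_t(\phi)=\min\Big\{1,\Big(\frac{256\,\bar p_t(\phi)}{U_\phi}\Big)^2\Big\},\qquad
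Z_t=\sum_\phi z_t(\phi),\qquad
\Kc_t=\{\phi:U_\phi\le256\,\bar p_t(\phi)\}.
\]
It handles task $t>s$ as follows.
\begin{enumerate}
\item Propose $\phi_t\in\arg\min_{\phi\in\Kc_t}w_t(\phi)$, and let $I_t=\sum_{s<u\le t}g_u(\phi_u)$.
\item If $\Kc_t=\emptyset$, or $Z_t>10^6$, or $I_t<-\log8$, the trial \emph{fails}. Discard the proposal and handle task $t$ with a new trial that has $s=t-1$.
\item Otherwise commit to $\phi_t$ and to a head $h_t$ attaining $w_t(\phi_t)$.
\item If the committed gains of the phase now total at least $3b$, end the trial and the phase. Otherwise, if $I_t\ge\log2$, the trial \emph{succeeds} and a new trial begins after task $t$.
\end{enumerate}
Ties are broken in a fixed order. The \emph{seed} is the infinite list of clock vectors used by successive trials.

\begin{lemma}\label{lem:library}
There are positive probability vectors $Q_t$ on $\Phi_0$, depending only on the seed and $w_1,\dots,w_{t-1}$, with the following property. For every fixed sequence $w_1,\dots,w_T:\Phi_0\to[0,N]$, with probability at least $1-e^{-\tau}$ over the seed,
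\[
\sum_tw_t(\phi_t)\le\min_{\phi\in\Phi_0}\sum_tw_t(\phi)+T,\qquad
K\le8\cdot10^6\,bJ,\qquad
\sum_t\log\frac1{Q_t(\phi_t)}\le C(T+bJ).
\]
\end{lemma}

The three conclusions control training error, growth and overfitting, respectively. They lead to our main result.

\begin{theorem}\label{thm:main}
Let $\tau\ge1$, $D=T(1+\gamma(H))+\gamma(\Phi)+\tau$ and $d=\log\Nc(\Phi,1/N)$. There is a sequential learner whose library size always satisfies
\[
K\le C(d+\tau)\log(2N)
\]
and which, for every sequence of task distributions, satisfies with probability at least $1-3e^{-\tau}$
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\Lc_t(h_t,\phi_t)\le\Ls+C\sqrt{\frac{\Ls D}{NT}}+\frac{CD}{NT}.
\end{equation}
\end{theorem}

\noindent\textbf{Proof sketch:} Each trial uses a constant number of representations. If the weights move little, these remain adequate. If a constant amount of weight rises substantially, the trial probably catches a rising representation early and earns a constant gain. A phase therefore has $O(b)$ trials. A completed phase outperforms every fixed representation by enough to pay for the next phase. This margin doubles from phase to phase, so there are at most $J$ phases. When $T\ge bJ$, the choices carry only $O(1)$ nats per task on average, so they generalize. When $T<bJ$, a new representation for every task is affordable, and we sample it from a multiscale Gibbs posterior.

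\hd{Discussion.} For classes with metric dimensions $\Cc(H),\Cc(\Phi)\ge1$ and constant $B$, we have
\[
D\lesssim T\Cc(H)+\Cc(\Phi)+\tau,\qquad K\lesssim\Cc(\Phi)\log^2(2N)+\tau\log(2N).
\]
The sequential guarantee is thus sharper than the joint guarantee \eqref{eq:old}. The complexity of $\Phi$ is paid once, in any task order. The sequential theorem of \cite{li} concerns a different procedure, which greedily adds a small increment for every task. We make no claim about that procedure, but Theorem~\ref{thm:main} shows that sequential arrival itself forces neither error accumulation nor a compatibility assumption.

\section{Lower Bounds on Risk and Library Size}

The optimality of the risk bound follows from the classical hypercube argument \cite{devroye}, which we adapt to shared and task-specific parameters.

\begin{proposition}\label{prop:lb}
For all integers $a,a'\ge1$ there is a CRL instance with $|H|=2^a$ and $|\Phi|=2^{a'}$ for which the following holds. Let $G=Ta+a'\le n$ and $\ell_0\in[0,1]$. Every learner, even one that sees all datasets and outputs arbitrary predictors, has expected average excess risk at least $\frac1{16}\max\{\sqrt{\ell_0G/n},\,G/n\}$ on some task sequence with $\Ls\le\ell_0$.
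\end{proposition}

\begin{theorem}\label{thm:lb}
\emph{(a)} For all integers $m,k\ge1$ there is an instance with one head, $|\Phi|=k2^m$ and $\operatorname{diam}(\Phi)\le2^{-k}$ for which the following holds for all $N$ and all $T\ge mk$. Suppose that, on every task sequence, a sequential learner has average excess risk at most $20^{-k}$ with probability at least $1/2$. Then $\E K\ge mk/8$ on some task sequence.

\emph{(b)} For every $T$ there is an instance with one head and $|\Phi|=T+1$ on which any deterministic sequential learner that guarantees average excess risk $\varepsilon$ has $K\ge(1-\varepsilon)T$ on some task sequence.
\end{theorem}

\hd{Interpretation.} In part (a), $\gamma(\Phi)\le\log|\Phi|\le mk\le T$. A bound of the form \eqref{eq:main} with $\tau=2$ therefore gives excess risk at most $C'/\sqrt N$ for a constant $C'$. For large $N$, take $k=\lfloor\log_{20}(\sqrt N/C')\rfloor$, which is of order $\log N$. If $m\ge\log k$, then $d\le2m$, so $\E K\gtrsim d\log N$. If $m=ck$ for an integer $c\ge1$, then $\log|\Phi|\le(c+1)k\log2$. The diameter bound then shows that $\Phi$ has metric dimension at most $c+1$ with $B=1$, while $\E K\gtrsim c\log^2N$. Hence, at constant confidence and for long task sequences, the worst-case library size needed for \eqref{eq:main} is
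\[
\Theta\big(\Cc(\Phi)\log^2N\big).
\]

\section{Application to Shallow Networks}

Consider the regression model of \cite{li}, with predictors $x\mapsto\sigma(v^\top\psi((W_{\rm frz}+W)x))$. Here $x\in\mathbb R^p$, $v\in\mathbb R^r$, and $W\in\mathbb R^{r\times p}$ is supported on $r_{\rm new}$ specified rows. The vectors $x,v$ have bounded Euclidean norms, and $W_{\rm frz},W$ have bounded spectral norms. The activation $\psi$ is Lipschitz with $\psi(0)=0$, and the link $\sigma$ is Lipschitz with values in $[-1,1]$. Task $t$ is labeled by a feasible pair $(v_t^\star,W^\star)$ plus independent centered noise $\zeta\in[-1,1]$.

\begin{corollary}\label{cor:nn}
For $\tau\ge1$, with probability at least $1-3e^{-\tau}$, a sequential learner has average squared-error risk at most
\[
\Big(\sqrt{\E\zeta^2}+C_1\sqrt{\frac{Tr+r_{\rm new}p+\tau}{NT}}\Big)^2.
\]
It uses at most $C_1(r_{\rm new}p\log(2N)+\tau)\log(2N)$ matrices $W$. The constant $C_1$ depends only on the norm and Lipschitz bounds.
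\end{corollary}

The corresponding corollary of \cite{li} requires joint training and has additional logarithmic factors.

\section{Conclusion and Discussion}

We determined the optimal optimistic rate for CRL, showed that a zero-forgetting learner attains it, and found the worst-case number of representations that such a learner must freeze.

\hd{Limitations and future directions.} Our learners maintain weights on exponentially large covers. The bound on $K$ therefore controls the size of the resulting network, but not training time or working memory. The library algorithm stores no past examples, while the learner used for $T<bJ$ may retain its datasets. We assume that $T$ is known and that the tasks do not react to the learner's randomness. We have not optimized constants. Efficient implementations for structured classes remain open.

\appendix
\section*{Organization of the Appendix}
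Appendix~\ref{app:joint} proves an exponential inequality and Theorem~\ref{thm:joint}. Appendix~\ref{app:library} proves Lemma~\ref{lem:library}. Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:nn}. Appendix~\ref{app:lb} proves the lower bounds.

\section{Proof of Theorem~\ref{thm:joint}}\label{app:joint}

\begin{fact}[Bernstein]\label{fact:bern}
If a sum of independent $[0,1]$-valued variables has mean $\mu$, it is at most $\mu+\sqrt{2\mu\tau}+\tau$ with probability at least $1-e^{-\tau}$.
\end{fact}

\begin{fact}\label{fact:tune}
Let $\Lambda,R>0$ and $\eta=\min\{1/4,\sqrt{R/\Lambda}\}$. If $\eta(1-2\eta)S\le\eta\Lambda+R$, then
\[
S\le(1+4\eta)\Lambda+2R/\eta\le\Lambda+6\sqrt{\Lambda R}+8R.
\]
\end{fact}
\noindent The second fact follows from $(1-2\eta)^{-1}\le1+4\eta\le2$ for $0<\eta\le1/4$.

For weightings $p,q$ of one tree, define
\[
\iota_{p,q}(\theta)=\sum_{k\ge1}2^{-k}\log\frac{p(A_k(\theta))}{q(A_k(\theta))}.
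\]
We use this only when the underlying set is finite, or when $p$ is the point mass at $\theta$. In the latter case it equals $\cost_q(\theta)$.

\begin{lemma}\label{lem:exp}
Let $\Theta$ carry a tree and a fixed positive weighting $q$. Let $\ell_1,\dots,\ell_m:\Theta\to[0,1]$ be loss functions determined by independent observations. Suppose each varies by at most $2^{1-k}$ on every level-$k$ cell. Put $\hat S=\sum_i\ell_i$ and $S(\theta)=\E\hat S(\theta)$. If $\hat\theta$ has conditional law $p$ given the observations, then for each fixed $0<\eta\le1/4$,
\[
\E\exp\big\{\eta(1-2\eta)S(\hat\theta)-\eta\hat S(\hat\theta)-\iota_{p,q}(\hat\theta)\big\}\le1.
\]
\end{lemma}

\begin{proof}
Put $\ell_{i,0}=0$ and $\ell_{i,k}(\theta)=\inf_{A_k(\theta)}\ell_i$ for $k\ge1$. These infima are measurable, since they can be taken over one representative of each descendant cell. The function $u_{i,k}=2^k(\ell_{i,k}-\ell_{i,k-1})$ is constant on level-$k$ cells and takes values in $[0,4]$. Moreover, $\ell_i=\sum_{k\ge1}2^{-k}u_{i,k}$.

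For $u\in[0,4]$ we have $e^{-\eta u}\le1-\eta u+\eta^2u^2/2\le1-\eta(1-2\eta)u$. By independence, for each level-$k$ cell $A$, the variable
\[
Y_k(A)=\sum_i\big[\eta(1-2\eta)\E u_{i,k}(A)-\eta u_{i,k}(A)\big]
\]
satisfies $\E e^{Y_k(A)}\le1$. With $\hat A_k=A_k(\hat\theta)$, the exponent in the lemma is
\[
\sum_{k\ge1}2^{-k}\Big[Y_k(\hat A_k)+\log\frac{q(\hat A_k)}{p(\hat A_k)}\Big].
\]
Since $\sum_{k\ge1}2^{-k}=1$, convexity bounds the expectation by
\[
\sum_{k\ge1}2^{-k}\,\E\Big[e^{Y_k(\hat A_k)}\frac{q(\hat A_k)}{p(\hat A_k)}\Big]
\le\sum_{k\ge1}2^{-k}\sum_{A\text{ at level }k}q(A)\,\E e^{Y_k(A)}\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
\pt{Step 1: The product tree.} Choose weighted trees on $H$ and $\Phi$ with costs at most $\gamma(H)+1/T$ and $\gamma(\Phi)+1$. On $\Theta=\Phi\times H^T$, take products of cells and products of weights. Costs add, so the product weighting $\pi$ satisfies
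\begin{equation}\label{eq:product}
\cost_\pi(\theta)\le T\gamma(H)+\gamma(\Phi)+2\qquad\text{for all }\theta.
\end{equation}
The loss on each example depends on two coordinates, so it varies by at most $2^{1-k}$ on a level-$k$ cell.

\pt{Step 2: Comparison with the population minimizer.} Apply Fact~\ref{fact:bern} to the population minimizer. With probability at least $1-e^{-\tau}$, the empirical minimizer $\hat\theta$ has $\hat S(\hat\theta)\le\Lambda:=n\Ls+\sqrt{2n\Ls\tau}+\tau$. Choose the deterministic $\eta$ of Fact~\ref{fact:tune} with $R=D_0+2$. Apply Lemma~\ref{lem:exp} to all $n$ examples, with $q=\pi$ and $p$ the point mass at $\hat\theta$. By Markov's inequality and \eqref{eq:product}, with probability at least $1-e^{-\tau}$,
\[
\eta(1-2\eta)S(\hat\theta)\le\eta\hat S(\hat\theta)+R.
\]
On both events, Fact~\ref{fact:tune} gives $S(\hat\theta)\le n\Ls+C\sqrt{n\Ls D_0}+CD_0$. Divide by $n$.
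\end{proof}

\begin{proof}[Proof of \eqref{eq:entropy}]
Take a $2^{-k-1}$-cover of size $N_k=\Nc(M,2^{-k-1})$. Split each level-$(k-1)$ cell according to the nearest center, and divide its weight equally among its children. Every cost is then at most
\[
\sum_{k\ge1}2^{-k}\sum_{i\le k}\log N_i=2\sum_{i\ge1}2^{-i}\log N_i\le8\sum_{i\ge1}\int_{2^{-i-2}}^{2^{-i-1}}\log\Nc(M,\varepsilon)\,d\varepsilon.
\]
Finally, $\int_0^1\log(B/\varepsilon)\,d\varepsilon=1+\log B$.
\end{proof}

\section{Proof of Lemma~\ref{lem:library}}\label{app:library}

Throughout this appendix, the scores $w_1,\dots,w_T$ are fixed.

\subsection{A trial rarely fails}

\begin{lemma}\label{lem:trial}
Conditionally on all earlier trials, a trial fails with probability at most $1/100$.
\end{lemma}

\begin{proof}
Condition on the earlier trials. This fixes the starting time $s$ and the vectors $p_s,\dots,p_T$, which we define as though the phase never ended. Likewise, define $\Kc_t$, $Z_t$ and $I_t$ as though the trial never ended, with $I_s=0$. Both $\Kc_t$ and $Z_t$ are nondecreasing in $t$. The proposal maximizes $g_t$ over $\Kc_t$. Thus, provided $\Kc_s\ne\emptyset$,
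\begin{equation}\label{eq:follow}
I_c-I_a\ge\log\frac{p_c(\phi)}{p_a(\phi)}\qquad\text{whenever }s\le a<c\text{ and }\phi\in\Kc_{a+1}.
\end{equation}

\pt{Step 1: Measuring how much weight has risen.} Call $(a,c)$ a \emph{rise} of $\phi$ if $s\le a<c$ and $p_c(\phi)\ge4p_a(\phi)$. Let $\nu_t(\phi)$ be the largest $p_c(\phi)$ over rises with $c\le t$, or $0$ if there is none. Let $t^*$ be the first $t\le T$ with $\sum_\phi\nu_t(\phi)\ge1/4$, or $T+1$ if there is none. These quantities do not depend on the trial's clocks, and $t^*>s$.

If $p_u(\phi)\ge4p_s(\phi)$, then $(s,u)$ is a rise. Hence $\bar p_t\le4p_s+\nu_t$. One further task adds at most $1$ to the total mass of $\bar p$, so
\begin{equation}\label{eq:mass}
\sum_\phi\bar p_{\min\{t^*,T\}}(\phi)\le4+\tfrac14+1<6.
\end{equation}
Also, $\nu_t(\phi)>0$ implies $p_t(\phi)\le\nu_t(\phi)$. Indeed, if $(a,c)$ attains $\nu_t(\phi)$ and $p_t(\phi)>p_c(\phi)$, then $(a,t)$ is a rise with a larger value, which is impossible.

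For $s\le t<t^*$, define
\[
G_t=\{\phi:\nu_t(\phi)=0,\ p_t(\phi)\ge p_s(\phi)/2\}.
\]
The two conditions exclude $p_t$-mass at most $1/4$ and $1/2$, respectively. So $p_t(G_t)\ge1/4$. Members of $G_t$ have no rise ending at $t$, and therefore
\begin{equation}\label{eq:stable}
p_u(\phi)\ge p_t(\phi)/4\ge p_s(\phi)/8\qquad(\phi\in G_t,\ s\le u\le t).
\end{equation}
Taking $u=s$ in the first inequality gives $p_s(G_t)\ge1/16$.

\pt{Step 2: No failure before $t^*$.} The set $\Kc_s$ misses $G_{t^*-1}$ with probability $\exp(-256\,p_s(G_{t^*-1}))\le e^{-16}$. If it does not miss, every $\Kc_t$ is nonempty. Moreover, \eqref{eq:follow} and \eqref{eq:stable} give $I_t\ge-\log8$ for all $t<t^*$.

A rate-one exponential variable $U$ satisfies $\E\min\{1,(y/U)^2\}\le\int_0^\infty\min\{1,(y/u)^2\}\,du=2y$. By \eqref{eq:mass} and Markov's inequality, $Z_{\min\{t^*,T\}}\le10^6$ except with probability $3072/10^6$. If $t^*=T+1$, these two events already rule out failure.

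\pt{Step 3: Success by $t^*$.} Suppose $t^*\le T$. Write $U_\phi=\min\{U'_\phi,U''_\phi\}$, using independent exponential variables of rate $1/2$. Except with probability $\exp(-32\sum_\phi\nu_{t^*}(\phi))\le e^{-8}$, some $\phi^+$ has $U'_{\phi^+}\le64\,\nu_{t^*}(\phi^+)$. Choose one using $U'$ only. Take a rise $(a,c)$ attaining $\nu_{t^*}(\phi^+)$, with $a$ as large as possible for this $c$. Then $p_{a+1}(\phi^+)>p_c(\phi^+)/4$, and hence $\phi^+\in\Kc_{a+1}$.

The index $a<t^*$ is independent of $U''$. Except with probability $\exp(-128\,p_s(G_a))\le e^{-8}$, some $\phi\in G_a$ has $U''_\phi\le256\,p_s(\phi)$, and so belongs to $\Kc_s$. Apply \eqref{eq:follow} to this $\phi$ up to time $a$, and to $\phi^+$ afterwards. We obtain
\[
I_c\ge-\log2+\log4=\log2.
\]
On these events and those of Step 2, no failure condition holds at any time up to $c$, and the trial ends by time $c$. The failure probability is at most $e^{-16}+2e^{-8}+0.003072<1/100$.
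\end{proof}

In particular, each task is almost surely served after finitely many trials.

\subsection{From trials to the three conclusions}

\begin{proof}[Proof of Lemma~\ref{lem:library}]
\pt{Step 1: There are at most $J$ phases.} In phase $j$, we have $\lambda_j(w_t(\phi_t)-w_t(\phi))=g_t(\phi)-g_t(\phi_t)$. The gains of a fixed $\phi$ telescope to at most $d$. Thus, for every $\phi$,
\begin{equation}\label{eq:phase}
\sum_{t\in\text{phase }j}\big(w_t(\phi_t)-w_t(\phi)\big)\le\frac1{\lambda_j}\Big(d-\sum_{t\in\text{phase }j}g_t(\phi_t)\Big).
\end{equation}
If the phase is completed, the right side is at most $-2b/\lambda_j=-2^{j+1}T$. The left side is at least $-NT$, so $2^{j+1}\le N$. Only phases $0,\dots,J-1$ can begin.

\pt{Step 2: Each phase has at most $8b$ trials.} Within a phase, put $\xi_i=-\log8$ if its $i$th trial fails. Put $\xi_i=\log2$ otherwise, including when that trial never takes place. By Lemma~\ref{lem:trial}, conditionally on the earlier trials,
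\[
\E e^{-\xi_i}\le\tfrac12+\tfrac8{100}<e^{-1/2}.
\]
Hence $\exp\sum_{i\le k}(1/2-\xi_i)$ is a nonnegative supermartingale starting at $1$. It ever exceeds $e^{\tau'}$ with probability at most $e^{-\tau'}$. By a union bound over phases, with probability at least $1-e^{-\tau}$, every phase satisfies
\begin{equation}\label{eq:walk}
\sum_{i\le k}\xi_i\ge k/2-\tau'\qquad\text{for all }k\ge0.
\end{equation}
We work on this event from now on.

Suppose a phase has $k$ trials. Each of the first $k-1$ either succeeded or failed, so the $i$th has committed gain at least $\xi_i$. Their total gain is below $3b$. Thus $(k-1)/2-\tau'<3b$, which gives $k\le8b$.

All choices committed by a trial lie in $\Kc_t$, where $t$ is its last committed task, and $|\Kc_t|\le Z_t\le10^6$. Therefore $K\le8\cdot10^6\,bJ$.

\pt{Step 3: Training error.} The committed gain of any trial is at least $-\log8>-3$. By \eqref{eq:walk}, an uncompleted final phase $j$ has total gain at least $-\tau'-3$. Its contribution in \eqref{eq:phase} is at most $b/\lambda_j=2^jT$. If $j\ge1$, this is canceled by phase $j-1$, which contributes at most $-2^jT$. If $j=0$, it is at most $T$. All completed phases contribute negatively, so the first conclusion follows.

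\pt{Step 4: Description length.} When task $t$ arrives, give index $0$ to the trial in progress, which may have just begun. Give indices $r=1,2,\dots$ to the trials that would follow successive failures on this task. Each of them would begin after task $t-1$, in the same phase, with the next unused clock vector. Their vectors $z^{(r)}_{t-1}$ therefore depend only on the seed and $w_1,\dots,w_{t-1}$. So does the probability vector
\[
Q_t(\phi)=\frac1{2|\Phi_0|}+\sum_{r\ge0}2^{-r-2}\frac{z^{(r)}_{t-1}(\phi)}{Z^{(r)}_{t-1}}.
\]
Let $r_t$ be the index of the trial that commits task $t$, and write $g=g_t(\phi_t)$. In that trial, $Z_{t-1}\le Z_t\le10^6$ and $z_t(\phi_t)=1$. Since $\bar p_t(\phi_t)\le e^{\max\{g,0\}}\bar p_{t-1}(\phi_t)$, we get $z_{t-1}(\phi_t)\ge e^{-2\max\{g,0\}}$. Also $I_{t-1}<\log2$ and $I_t\ge-\log8$, so $\max\{g,0\}\le g+\log16$. Consequently,
\begin{equation}\label{eq:code}
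\log\frac1{Q_t(\phi_t)}\le C+r_t+2g_t(\phi_t).
\end{equation}
For the last task of each phase, use instead $\log(1/Q_t(\phi_t))\le d+\log2$. The gains of the other tasks in that phase total less than $3b$. Finally, $\sum_tr_t$ counts failed trials and is at most $8bJ$. Summing gives $\sum_t\log(1/Q_t(\phi_t))\le C(T+bJ)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:nn}}\label{app:main}

For $\theta=(\phi,h_1,\dots,h_T)\in\Theta_0:=\Phi_0\times H_0^T$, write $\Lc_t(\theta)=\Lc_t(h_t,\phi)$, and similarly for $\Lh_t$. Put
\[
F_t(\theta)=N\sum_{u\le t}\Lh_u(\theta),\qquad\Lambda_t=\min_{\theta\in\Theta_0}F_t(\theta),\qquad\Lambda_0=0.
\]
Rounding the population minimizer to $\Theta_0$ changes each loss by at most $2/N$. By Fact~\ref{fact:bern}, with probability at least $1-e^{-\tau}$,
\begin{equation}\label{eq:comp}
\Lambda_T\le\bar\Lambda:=n\Ls+\sqrt{2n\Ls\tau}+\tau+2T.
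\end{equation}
Since $T+\tau\le D$, the bound \eqref{eq:main} will follow from
\begin{equation}\label{eq:goal}
N\sum_t\Lc_t(h_t,\phi_t)\le\bar\Lambda+C\sqrt{\bar\Lambda D}+CD.
\end{equation}

\subsection{Long sequences: $T\ge bJ$}

Run the library algorithm. Restrict the tree on $H$ from Appendix~\ref{app:joint} to $H_0$. To do so, intersect its cells with $H_0$, delete empty cells, and renormalize the conditional weights of the surviving children. This can only decrease costs, so the resulting weighting $\pi_H$ has cost at most $\gamma(H)+1$.

On $\Phi_0\times H_0$, use at each level $k\ge1$ the cells $\{\phi\}\times A$, where $A$ is a level-$k$ cell of $H_0$. Give such a cell weight $Q_t(\phi)\pi_H(A)$. Conditionally on the seed and $S_1,\dots,S_{t-1}$, this weighting is fixed and $(h_t,\phi_t)$ is a function of $S_t$. By Lemma~\ref{lem:exp}, the exponential of
\[
\eta(1-2\eta)N\Lc_t(h_t,\phi_t)-\eta w_t(\phi_t)-\log\frac1{Q_t(\phi_t)}-\gamma(H)-1
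\]
has conditional expectation at most $1$. Multiply over $t$ and apply Markov's inequality. For each fixed $\eta\le1/4$, with probability at least $1-e^{-\tau}$,
\[
\eta(1-2\eta)N\sum_t\Lc_t(h_t,\phi_t)\le\eta\sum_tw_t(\phi_t)+\sum_t\log\frac1{Q_t(\phi_t)}+D.
\]
The seed is independent of the data, so Lemma~\ref{lem:library} applies conditionally on the data. Note that $\min_\phi\sum_tw_t(\phi)=\Lambda_T$ and $bJ\le T\le D$. On the event of that lemma and \eqref{eq:comp}, the right side is at most $\eta(\bar\Lambda+T)+CD$. Fact~\ref{fact:tune}, with its deterministic choice of $\eta$, gives \eqref{eq:goal} with probability at least $1-3e^{-\tau}$. The algorithm itself does not use $\eta$.

To make the size bound hold always, stop the algorithm if it is about to exceed $8\cdot10^6\,bJ$ representations, and reuse an earlier predictor from then on. This changes nothing on the event above.

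\subsection{Short sequences: $T<bJ$}

Restrict the product tree of Appendix~\ref{app:joint} to $\Theta_0$ in the same way. By \eqref{eq:product}, its weighting $\pi$ has cost at most $D$. The cells are eventually singletons, so weightings are probability vectors on $\Theta_0$, and $\pi$ is positive.

For $j\ge0$, let $\eta_j=2^{-j-2}$, and let $p_t^j$ attain
\[
V_t^j=\min_p\sum_\theta p(\theta)\big[\eta_jF_t(\theta)+\iota_{p,\pi}(\theta)\big].
\]
On task $t$, the learner finds the least $j_t\ge0$ with $\Lambda_t\le4^{j_t}D$. It draws $\theta$ from $p_t^{j_t}$ and commits to the coordinates $(h_t,\phi)$ of $\theta$.

\pt{Step 1: A telescoping identity.} The quantity $\sum_\theta p(\theta)\iota_{p,\pi}(\theta)$ is a convex combination of relative entropies, so it is nonnegative. Testing a point mass at a minimizer of $F_t$ therefore gives
\begin{equation}\label{eq:sandwich}
\eta_j\Lambda_t\le V_t^j\le\eta_j\Lambda_t+D.
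\end{equation}
The combination puts positive weight on the full relative entropy $\mathrm{KL}(p\|\pi)$. This term is strictly convex, and its derivative from any boundary point toward $\pi$ is $-\infty$. The other terms are convex. Hence the minimizer is unique and positive, and $p_0^j=\pi$.

The Lagrange condition says that $\eta_jF_t(\theta)+\iota_{p_t^j,\pi}(\theta)$ is constant in $\theta$. Averaging under $p_t^j$ shows that the constant is $V_t^j$. Subtracting the identities at times $t$ and $t-1$ gives
\begin{equation}\label{eq:identity}
\eta_jN\Lh_t(\theta)+\iota_{p_t^j,p_{t-1}^j}(\theta)=V_t^j-V_{t-1}^j\qquad\text{for all }\theta.
\end{equation}

\pt{Step 2: Concentration on intervals.} For the analysis, draw $\theta_t^j\sim p_t^j$ with fresh randomness for every $j$, and let the learner use $\theta_t^{j_t}$. Lemma~\ref{lem:exp}, with $q=p_{t-1}^j$, and \eqref{eq:identity} give
\[
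\E\Big[\exp\big\{\eta_j(1-2\eta_j)N\Lc_t(\theta_t^j)-(V_t^j-V_{t-1}^j)\big\}\,\Big|\,\text{data and draws before task }t\Big]\le1.
\]
Let $j^*$ be the least nonnegative integer with $\bar\Lambda\le4^{j^*}D$. It is deterministic, and $2^{j^*}D\le D+2\sqrt{\bar\Lambda D}$. For $j\le j^*$, put
\[
x_j=\tau+\log(2T^2)+(j^*-j)\log2\le2D+j^*-j.
\]
Then $T^2\sum_{j\le j^*}e^{-x_j}\le e^{-\tau}$. Apply Markov's inequality on each interval, take a union bound, and use \eqref{eq:sandwich}. With probability at least $1-e^{-\tau}$, for all $j\le j^*$ and $0\le s<t\le T$,
\begin{equation}\label{eq:interval}
N\sum_{s<u\le t}\Lc_u(\theta_u^j)\le(1+4\eta_j)(\Lambda_t-\Lambda_s)+\frac{2(D+x_j)}{\eta_j}.
\end{equation}

\pt{Step 3: Summing the intervals.} The sequence $j_t$ is nondecreasing, and on \eqref{eq:comp} it is at most $j^*$. On the interval $(s,t]$ where it equals $j$, we have $4\eta_j\Lambda_t\le2^jD$. The right side of \eqref{eq:interval} is then at most
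\[
\Lambda_t-\Lambda_s+2^jD+2^{j+3}(3D+j^*-j).
\]
The sum over $j$ is at most $\Lambda_T+C2^{j^*}D$. This proves \eqref{eq:goal} with probability at least $1-2e^{-\tau}$. Trivially, $K\le T<bJ$.

\subsection{The library size}

In both cases $K\le\min\{e^d,CbJ\}$. If $\log J\le d$, then $b\le4(d+\tau)$. Otherwise $e^d<J$. Since $J\le\log_2(2N)$, either alternative gives $K\le C(d+\tau)\log(2N)$. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Corollary~\ref{cor:nn}}

Take $h_v(z)=\sigma(v^\top\psi(z))$, $\phi_W(x)=Wx$, and the Lipschitz loss $\min\{1,(y-\hat y)^2/9\}$. The truncation is never active, and $\Ls=\E\zeta^2/9$. On the bounded input and feature sets, the maps $v\mapsto h_v$ and $W\mapsto\phi_W$ are Lipschitz from the Euclidean and spectral norms into $\rho$. A ball of radius $R$ in a $q$-dimensional normed space has an $\varepsilon$-cover of size at most $(1+2R/\varepsilon)^q$. Thus $\Cc(H)\le r$ and $\Cc(\Phi)\le r_{\rm new}p$, with $B$ depending only on the stated bounds. Apply \eqref{eq:entropy} and Theorem~\ref{thm:main}.\qed

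\section{Proofs of the Lower Bounds}\label{app:lb}

All constructions use the loss $\min\{1,|y-\hat y|\}$.

\subsection{Proof of Proposition~\ref{prop:lb}}

The inputs are $0$ and the basis vectors $e_1,\dots,e_{a+a'}$. For $u\in\{0,1\}^a$ and $v\in\{0,1\}^{a'}$, put
\[
\pf(x)=(x,0),\qquad\phi_v(x)=\Big(0,\sum_iv_ix_{a+i}\Big),\qquad h_u(x,z)=z+\sum_iu_ix_i.
\]
Draw $v,u^1,\dots,u^T$ uniformly; together they contain $G$ bits. Set
\[
(\mu,\beta)=\begin{cases}(1/2,\ 1)&\text{if }\ell_0n\le G,\\[2pt]
\big(\ell_0n/G,\ \tfrac14\sqrt{G/(\ell_0n)}\big)&\text{otherwise.}\end{cases}
\]
Each task gives mass $\mu/N$ to each of the first $a$ basis vectors and mass $\mu/n$ to each of the others. These masses total $\mu G/n\le1$. The remaining mass is on the example $(0,0)$. At a basis vector, the label is the corresponding bit of $(u^t,v)$, flipped with probability $(1-\beta)/2$. The planted predictors are Bayes optimal, and $\Ls\le\ell_0$.

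Each bit is observed $\mu$ times in expectation over all datasets. Flipping one bit changes the law of the data by at most $1/2$ in total variation. In the first case, this holds because the bit is observed with probability at most $1/2$. In the second, the relative entropy is $\mu\beta\log\frac{1+\beta}{1-\beta}\le4\mu\beta^2=1/4$, and Pinsker's inequality applies.

We may clip predictions to $[0,1]$. Averaged over the bits, each prediction at a basis vector then has expected distance at least $1/4$ from its bit. The conditional excess risk there is $\beta$ times this distance. The expected average excess risk is therefore at least $\beta\mu G/(4n)$. This equals $G/(8n)$ in the first case and $\frac1{16}\sqrt{\ell_0G/n}$ in the second.\qed

\subsection{Proof of Theorem~\ref{thm:lb}}

In both parts, $\pf=0$, the only head is the identity on $\mathbb R$, all labels are $0$, and $\Gamma=L=1$. Each task is concentrated on one input, so its sample reveals it exactly.

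\pt{Step 1: The instance for part (a).} Put $a_j=2^{-k}5^{j-k}$ for $j\in[k]$. An input is either a null symbol or a pair $(j,u)$, where $j\in[k]$ and $u$ is a nonempty binary string of length at most $m$. Representations are indexed by a group $j'\in[k]$ and a string $v\in\{0,1\}^m$. They vanish on the null symbol, and
\[
\phi_{j',v}(j,u)=\begin{cases}0&\text{if $j'=j$ and $u$ is a prefix of $v$,}\\ a_j&\text{otherwise.}\end{cases}
\]
Draw $v^1,\dots,v^k$ independently and uniformly, and put $r=\lfloor T/(mk)\rfloor\ge T/(2mk)$. Stage $j$ consists of $m$ blocks. Its $i$th block contains $r$ tasks concentrated on $(j,v^j_1\cdots v^j_i)$. Sequence $j$ consists of stages $1,\dots,j$, followed by null tasks up to length $T$.

\pt{Step 2: Many blocks must be solved.} On sequence $j$, the total risk of $\phi_{j,v^j}$ is $rm\sum_{i<j}a_i\le rma_j/4$. Since $8k\le5\cdot2^k$, the permitted total excess is
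\[
20^{-k}T\le2rmk\,20^{-k}\le rma_1/4.
\]
So, with probability at least $1/2$, the learner's total risk is at most $rma_j/2$. It then has zero risk on at least half of stage $j$. Call a block \emph{solved} if the learner has zero risk on one of its tasks. The expected number of solved blocks in stage $j$ is at least $m/4$. This also holds on sequence $k$, because the two sequences agree through stage $j$.

\pt{Step 3: One representation solves few blocks.} On sequence $k$, let $K_j$ count the representations of group $j$ used in stage $j$. Consider one that is first used, within this stage, in block $i$. Conditionally on the history at that moment, the bits of $v^j$ after position $i$ are uniform. The representation has zero risk on block $i+i'$ with probability at most $2^{-i'}$. It therefore solves at most two blocks in conditional expectation. Summing over first uses gives $m/4\le2\E K_j$. The groups are disjoint, so $\E K\ge mk/8$. Some fixed choice of $v^1,\dots,v^k$ also satisfies this bound, which proves (a).

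\pt{Step 4: Part (b).} Let the inputs be the subsets $X\subseteq[T+1]$, and let $\phi_i(X)=\mathbf 1\{i\in X\}$ for $i\in[T+1]$. Concentrate task $t$ on the set of indices that the learner used before task $t$. For a deterministic learner, this sequence can be computed in advance. Some index is never used, so $\Ls=0$. The learner has risk $1$ whenever it reuses a representation, which happens on $T-K$ tasks. Hence $T-K\le\varepsilon T$.\qed

\end{document}
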